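# Towards a Classification of t-Manifolds: Flexibility and Rigidity in Intrinsic Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A t-manifold has charts in a free module over the t-scalars, and its coordinates change frequency by frequency. We study smooth t-structures on closed connected manifolds, with finitely many frequencies $c\ge2$ and intrinsic dimension $p\ge2$. We construct one local model, the *plug*, and prove a parametric h-principle for structures that contain it. Consequently, each homotopy class of formal t-structures contains exactly one homotopy class of t-structures with a plug. The plug cannot be omitted: a product of closed simply connected manifolds stays a product under every deformation, although it is formally homotopic to a structure with a plug. In contrast, a product of closed orientable manifolds with positive first Betti numbers deforms to a structure with a plug.

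## 1 Introduction

The t-product makes the tubes of a tensor into the scalars of a commutative algebra $\mathbb K_c$. The paper [1] introduces manifolds over this algebra and develops a learning theory for those embedded in $\mathbb K_c^d$. Its proofs treat a t-manifold as a product of $c$ ordinary manifolds. The definition, however, gives only a local product. This leaves two questions.

**(Q1)** Which closed manifolds carry t-structures?

**(Q2)** When can one t-structure be deformed into another?

We work throughout with smooth structures, $2\le c<\infty$ and $p\ge2$. The main contribution concerns **Q2**, where t-geometry divides into a flexible and a rigid part.

- **Flexibility.** On a closed connected manifold, t-structures containing a plug satisfy the h-principle with any number of parameters (Theorem 1).
- **Classification.** Up to homotopy, these structures correspond bijectively to formal t-structures. This also reduces **Q1** to a condition on the tangent bundle (Theorem 2).
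- **Rigidity.** Without a plug the correspondence fails, already on products of spheres (Theorem 3).

Section 2 gives the definitions, Section 3 the theorems, and Section 4 their consequences for modeling. Appendix A reviews earlier work, and Appendices B–D contain the proofs.

## 2 Geometric Structures over the t-Product Algebra

### 2.1 Smooth t-Structures

A real orthogonal transform identifies $\mathbb K_c^p$ with $(\mathbb R^p)^c$. The transition maps of [1] are then locally *product maps* $(x_1,\dots,x_c)\mapsto(\phi_1(x_1),\dots,\phi_c(x_c))$. We allow slices of unequal dimension, as produced by the DFT, and fix
$$\mathbb R^n=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_c},\qquad c\ge2,\quad p_k\ge2.$$

**Definition 1 (t-Structure).** A *t-structure* on an $n$-manifold $\mathcal M$ is a tuple of $C^\infty$ foliations $\mathcal F_k$ of codimension $p_k$ such that $T\mathcal M\to\bigoplus_kT\mathcal M/T\mathcal F_k$ is an isomorphism.

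Local first integrals of the $\mathcal F_k$ give the charts. The *standard* structure on $\mathbb R^n$ has $\mathcal F_k=\{dx_k=0\}$. We write $\mathcal L_k=\bigcap_{j\ne k}\mathcal F_j$. A *t-embedding* is an embedding between $n$-manifolds that respects every $\mathcal F_k$. A *homotopy* is a smooth path of t-structures.

### 2.2 Formal t-Structures

A *Haefliger structure* of codimension $q$ consists of a rank-$q$ vector bundle $\nu$ and a germ, along its zero section, of a codimension-$q$ foliation transverse to the fibers [2]. A foliation defines one, and so does its pullback by any smooth map.

**Definition 2 (Formal t-Structure).** A *formal t-structure* consists of Haefliger structures of codimensions $p_1,\dots,p_c$ and an isomorphism $A:T\mathcal M\to\bigoplus_k\nu_k$.

A t-structure is a formal one, with $A$ the natural projection. We then call it *genuine*. In a family of formal structures, the germs and $A$ vary smoothly. No integrability is required in the parameter directions (see [3, §2]).

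## 3 Classification Theory on t-Manifolds: Existence, Uniqueness, and Rigidity

Let $B\subset\mathbb R^n$ be the product of the closed unit balls. Appendix B constructs a t-structure $\mathcal P$ on $\mathbb R^n$, the *plug*, which is standard outside a compact subset of the interior of $B$.

A structure *contains a plug* if a neighborhood of $B$, with the structure $\mathcal P$, t-embeds in its genuine part. For a family, the embedding must depend smoothly on the parameter. If $e$ is a t-embedding of the standard $B$, then $\sigma\#_e\mathcal P$ denotes $\sigma$ with $\mathcal P$ substituted on $e(B)$.

**Theorem 1 (Parametric h-Principle).** *Let $\mathcal M$ be closed and connected, and let $r\ge0$. Let $\sigma_\tau$, $\tau\in I^r=[0,1]^r$, be a family of formal t-structures that contains a plug and is genuine for $\tau$ near $\partial I^r$. Then it is homotopic, relative to $\partial I^r$, to a family of genuine t-structures.*

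Call a t-structure *flexible* if it is homotopic to one containing a plug.

**Theorem 2 (Classification).** *On a closed connected manifold, every formal t-structure is homotopic to a flexible t-structure. Two flexible t-structures are homotopic if and only if they are formally homotopic.*

In particular, a closed manifold has a t-structure exactly when $T\mathcal M\cong\bigoplus_k\nu_k$, with each $\nu_k$ the bundle of a Haefliger structure of codimension $p_k$.

**Theorem 3 (Rigid and Flexible Products).** *Let $\sigma$ be the product structure on $\mathcal M_1\times\dots\times\mathcal M_c$, with each $\mathcal M_k$ closed and connected.*

1. *If all $\mathcal M_k$ are simply connected, every t-structure homotopic to $\sigma$ is isomorphic to $\sigma$. The structure $\sigma\#_e\mathcal P$ is formally homotopic to $\sigma$ but not homotopic to it.*
2. *If all $\mathcal M_k$ are orientable with $b_1(\mathcal M_k)>0$, then $\sigma$ is flexible.*

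## 4 Modeling Implications of the Classification

The slices of a t-Riemannian metric in the sense of [1] sum to a metric that is locally a product. An *embedding in $\mathbb K_c^d$* is an embedding whose $k$-th slice is constant on the leaves of $\mathcal F_k$. De Rham's theorem [4] has the following consequence.

**Proposition 4 (Metrics and Embeddings).** *If a closed connected t-manifold has a t-Riemannian metric, its universal cover is a product. If it embeds in $\mathbb K_c^d$, it is itself a product.*

The product description used in [1] is therefore correct for closed connected embedded t-manifolds. It fails for abstract ones.

**Example 1 (No Metric and No Embedding).** Trivial bundles carry Haefliger structures. Hence $SU(3)$ is a t-manifold for $(c,p)=(2,4)$ and $(4,2)$. It is simply connected with Euler characteristic zero, whereas closed simply connected 2- and 4-manifolds have positive Euler characteristic. These structures thus admit no t-Riemannian metric and no embedding in any $\mathbb K_c^d$.

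**Example 2 (Tori and Spheres).** The t-torus $(T^2)^5$ in the experiments of [1] is flexible. Its analogue $(S^2)^5$ is rigid.

## 5 Concluding Remarks

For $p\ge2$, formal data classify the flexible t-structures on a closed connected manifold up to homotopy. We do not classify the remaining structures. The cases $p=1$ and $\mathbb K_\infty$ are also outside the scope of this paper.

## A Preliminaries and Related Works

### A.1 Preliminaries on Open Manifolds

We use one h-principle from the literature, in the parametric form used in [3, proof of Theorem 2.13]; see also [5].

**Gromov–Phillips Theorem.** *Let $W$ be a manifold without closed components. Let $\mathcal G_\tau$, $\tau\in I^r$, be foliations of a manifold $E$. Consider a family of maps $g_\tau:W\to E$ with bundle epimorphisms $A_\tau:TW\to g_\tau^*(TE/T\mathcal G_\tau)$. Call such a pair holonomic if $A_\tau$ is induced by $dg_\tau$. A family that is holonomic near $\partial I^r$ is homotopic, relative to a neighborhood of $\partial I^r$, to a holonomic family.*

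### A.2 Related Work

**Existence of Foliations.** Haefliger [2] treated open manifolds, and Thurston [6] treated closed manifolds in codimension at least two. Meigniez [3] constructs a foliation complementary to a given one except in certain Reeb components. Our Lemma 2 adapts the hole-filling model of [6, 3]. It also uses the familiar device of displacing the support of a diffeomorphism.

**Total Foliations.** For $p=1$, t-structures are called total foliations. Silberstein [7] constructed them on $N\times S^1$ for stably parallelizable $N$. Hardorp [8] constructed them on closed orientable 3-manifolds, and Asaoka, Dufraine and Noda [9] did so in every homotopy class there. The idea of making a Reeb component transverse by giving the other foliations holonomy appears in [8, 9]. Our task is to produce that holonomy inside a box, for all $c$ foliations at once, and to vary it in families.

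**Overtwisted Structures.** The form of Theorems 1 and 2 follows the classification of overtwisted contact structures [10, 11]. We know of no earlier classification of this kind for local product structures.

## B From Gates to the Plug: The Local Model

For fixed $k$, write $x=(x',v)$ with $v=x_k$. A *ball* is the image of a round ball under a diffeomorphism of Euclidean space, and a *diameter* is the image of a diameter. A *box* is a product of balls. An equation $dv=X\alpha$, with $X$ a vector field in $v$ and $\alpha$ a 1-form in $x'$, specifies $T\mathcal F_k$.

We use the disc theorem freely: in a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of disjoint closed balls.

### B.1 Gates and Their Fillings

A gate imposes $dv=X\,ds$ on only part of the support of $ds$. This leaves a region that must be filled.

**Definition 3 (Gate).** A *gate of type $k$* consists of:

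- a compactly supported smooth function $s(x')$ and a bounded open set $N$ in $x'$-space;
- a partition of $\operatorname{supp}ds\setminus N$ into closed sets $E_0,E_1$;
- an open ball $V\subset\mathbb R^{p_k}$ containing disjoint closed balls $V_0,V_1$.

Its *site* is $(\bar N\cup\operatorname{supp}ds)\times\bar V$, and its *body* is $(\bar N\times\bar V)\cup(E_1\times V_1)$. A field $X$ supported in $V_0$ defines the *wall structure* off the body: $\mathcal F_k$ is given by $dv=X\,ds$ over $E_0$, and everything else is standard.

For each gate, fix a smooth $u(x')\in[0,1]$ with $u=0$ near $E_0$ and $u=1$ near $E_1$. Fix a compact $\Lambda\subset N$ whose interior contains $\operatorname{supp}ds\cap\operatorname{supp}du$. Let $\alpha=du$ on $\Lambda$ and $\alpha=0$ elsewhere. This form is bounded. It is smooth and closed off the compact set
$$Z=\partial\Lambda\cap\operatorname{supp}du\subset N\setminus\operatorname{supp}ds.$$

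**Lemma 1 (Coordinatewise Traps).** *Let $Z\subset O\subset\mathbb R^m$, with $Z$ compact and $O$ open. Put $\xi^\delta=-\sum_a\sin(2\pi x^a/\delta)\,\partial_a$. For small $\delta$ there is $f\in C_c^\infty(O,[0,1])$ with $f=1$ on $Z$ and $\xi^\delta f>0$ on $\{0<f<1\}$.*

We call $f$ a *trap* for $(Z,O)$, and $\xi^\delta$ the *grid field*.

*Proof.* Rescale so that $\delta=1$. Let $J\subset(\frac12\mathbb Z)^m$ consist of the centers of all closed grid cubes meeting $Z$ and of all their faces. Take a smooth even $\beta$ with support $[-\frac12,\frac12]$, such that $\beta'<0$ on $(0,\frac12)$ and $\beta(x)+\beta(x-\frac12)=1$ on $[0,\frac12]$. Set
$$f(x)=\sum_{j\in J}\prod_a\beta(x^a-j^a).$$
Then $f=1$ on those cubes, and $\operatorname{supp}f\subset O$ if the grid is fine.

At a given $x$, the indices $j\in(\frac12\mathbb Z)^m$ of nonzero weight are the vertices of a cube, and their weights sum to one. Each edge joins an index $j$ with some integer coordinate to an index $j'$ where that coordinate is not an integer. The flow transfers weight from $j'$ to $j$ at a positive rate, and $j'\in J$ implies $j\in J$. If $0<f(x)<1$, some edge has $j\in J$ and $j'\notin J$. Hence $\xi^\delta f(x)>0$. ∎

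**Definition 4 (Circuit).** A *circuit* for a gate is an embedding of $N\times\Omega$ extending the inclusion of $N\times\bar V$, where $\Omega\supset\bar V$ is an orientable $p_k$-manifold. Off $N\times\bar V$, the ambient structure must pull back to
$$dv=0,\qquad dx_i=\xi_i\,\eta_i\quad(i\ne k),\qquad \eta_i=\sum_e\kappa_e\eta_{ie}.\tag{1}$$
The data satisfy the following conditions.

- Each $\xi_i$ is a compactly supported field on $\mathbb R^{p_i}$, and $\xi=\sum_i\xi_i$ has a trap $f$ for $(Z,N\setminus\operatorname{supp}ds)$.
- The $\eta_{ie}$ are closed 1-forms on $\Omega$ vanishing near $\bar V$. They all have period one on a fixed embedded loop through $V$.
- The numbers $\kappa_e$ are nonnegative. We put $\kappa=\sum_e\kappa_e$.

**Lemma 2 (Filling a Gate).** *Given a circuit, there is $\kappa_0>0$, independent of $X$, with the following property. Suppose $\kappa\le\kappa_0$ and $a_1,a_2\in[0,1]$ satisfy*
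$$a_1>0\Rightarrow\kappa>0,\qquad a_2>0\Rightarrow a_1=1,\qquad X\ne0\Rightarrow a_2=1.\tag{2}$$
*After a compactly supported change of $\mathcal F_k$ in the circuit, the wall structure extends over the body as a t-structure. The result depends smoothly on $(\kappa_e,a_1,a_2,X)$. When $a_1=a_2=0$ and $X=0$, the foliation $\mathcal F_k$ is standard on the site and the circuit.*

*Proof.* We keep the foliations $\mathcal F_i$, $i\neq k$, given by (1).

*Step 1: A twist.* Take a tubular neighborhood $C\subset\Omega$ of the loop, with coordinates $(\theta,y)\in\mathbb R/\mathbb Z\times\mathbb R^{p_k-1}$. Put $Y=b(y)\partial_\theta$, where $b$ is a small bump function with $b(0)>0$. Then $\exp Y$ displaces some small ball, and the trace of this ball stays in $V$. After moving $C$ by a diffeomorphism supported in $V$, we have
$$\exp(Y)V_0\subset V_1,\qquad \exp(\lambda Y)V_0\subset V\quad(0\le\lambda\le1).$$
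Off $Z\times\operatorname{supp}Y$, consider
$$dv=a_2Y\alpha+\big(\exp(uY)_*X\big)\,ds.\tag{3}$$
If $X=0$, this is integrable because $\alpha$ is closed. Otherwise $a_2=1$. Over the interior of $\Lambda$, the leaves are then $v=\exp(uY)\exp(sX)v_0$. Near any other point outside $Z$, we have $\alpha=0$, and either $ds$ or $du$ vanishes. So (3) is integrable. Outside $N$ it agrees with the wall structure, except on $E_1\times V_1$.

Let $W$ be the lift of $\partial_\theta$ tangent to $\mathcal L_k$. Over $V$, the leaves of $\mathcal L_k$ are given by $dx'=0$, so (3) is complementary to them. On $C\setminus V$, equation (3) reads $dy=0$, $d\theta-a_2b\alpha=0$. Since $(d\theta-a_2b\alpha)(W)=1+O(\kappa)$, it is complementary there too.

*Step 2: Removing the singularity.* Choose a compactly supported $\psi_1(y)\in[0,1]$ equal to one on $\operatorname{supp}b$, and restrict to $y\in\operatorname{supp}\psi_1$. On $C$, write $\eta_i=\kappa\,d\theta+dm_i$ with $m_i$ linear in the $\kappa_e$. Set
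$$\tilde x_i=\exp(-m_i\xi_i)(x_i),\qquad \tilde f=f(\tilde x).$$
By (1), $W\tilde f=\kappa\,(\xi f)(\tilde x)$. For small $\kappa$, the support of $\tilde f$ lies over $N\setminus\operatorname{supp}ds$, and $\tilde f>2/3$ over $Z$.

Choose $\psi\in C_c^\infty((0,1),[0,1])$ equal to one on $[\frac13,\frac23]$, and put $\varphi=a_1\psi(\tilde f)\psi_1(y)$. On $\{\tilde f>0\}$, replace (3) by $dy=0$, $\omega=0$, where
$$\omega=(1-\varphi)\,\omega_0+\varphi\,d\tilde f,\qquad
\omega_0=\begin{cases}d\theta-a_2b\alpha,&\tilde f\le\frac12,\\ d\theta,&\tilde f>\frac12.\end{cases}\tag{4}$$
By (2), $(1-\varphi)a_2b=0$ near $\{\tilde f=\frac12\}$, so $\omega$ is smooth. The new plane field joins (3) smoothly at the boundary of the region.

On each slice $y=\text{const}$, the form $\omega_0$ is closed on either side of $\{\tilde f=\frac12\}$, and $\varphi$ is a function of $\tilde f$. Hence $\omega\wedge d\omega=0$ on the slice. Finally, $\omega(W)>0$, because $\varphi>0$ implies $\kappa>0$ and $0<\tilde f<1$. Thus $(dy,\omega)$ is nondegenerate on $\mathcal L_k$. ∎

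### B.2 Valves

A circuit needs holonomy in the other $c-1$ frequencies, and further gates must supply it. Those gates need circuits in turn. The next lemma makes this recursion finite by leading every gate into a prescribed small region.

A *layout* is a finite set of gates with disjoint sites, each with a field. It has a wall structure off the bodies.

A *tail* of a gate of type $k$ is an embedding $(x',v)\mapsto(G_v(x'),v)$ of a neighborhood of $\bar N\times\ell$, where $\ell$ is an arc leaving $\bar V$. The $G_v$ are product diffeomorphisms, equal to the identity near the start and to a fixed $G$ near the end. Apart from its start, a tail must avoid all bodies and be a t-embedding of the standard structure. Its *range* is $G(\bar N)$.

**Lemma 3 (Valves).** *Let $U=\prod U_i$ be an open box, $l\in[c]$ and $S\subset[c]\setminus\{l\}$. Let $\gamma$ be a diameter of $U_l$, and let $R=\prod_{i\ne l}R_i$ be a closed box with $R_i\subset U_i$. For $i\in S$, let $T_i$ be an open ball with $\bar T_i\subset U_i\setminus R_i$. For other $i$, put $T_i=U_i$.*

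*There is a layout in $U$ with a principal gate of each type $i\in S$, whose field $X_i$ may be any field supported in $R_i$, such that:*

1. *The set $R\times\gamma$ avoids all bodies and tails. Near it, the structure is $dx_i=X_i\eta_i$ for $i\in S$ and $dx_i=0$ otherwise. Each $\eta_i$ is a closed form in $x_l$, vanishing near $\partial\gamma$, with $\int_\gamma\eta_i=1$.*
2. *Each gate has a type $k\in S$ and a tail in $\bar U$ ending on $\{x_k\in\partial U_k\}$, with range in $\prod_{i\ne k}T_i$. The tails are disjoint, and tails of the same type have disjoint ranges.*
3. *The gates can be ordered so that each tail meets, besides its own site, only sites of earlier nonprincipal gates.*

*None of the other data depends on the $X_i$.*

*Proof.* We use induction on $|S|$. For $S=\emptyset$, take no gates.

Choose open balls $R_h^+\supset R_h$ with closures in $U_h$, disjoint from $\bar T_h$ when $h\in S$. Choose small balls $A_i\subset U_l$, $i\in S$, centered on $\gamma$ and with disjoint closures. We work separately in each slab $\{x_l\in A_i\}$.

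*The principal gate.* Let $s_1(x_l)$ be a radial bump in $A_i$ with maximum one. Let $s_2$ be supported in $\prod_{h\ne i,l}R_h^+$ and equal to one near $\prod_{h\ne i,l}R_h$. Put $s=s_1s_2$. Let $N$ be a small neighborhood of $\operatorname{supp}s$, minus a thin closed neighborhood of $\gamma\times\prod_{h\ne i,l}R_h$.

Then $\operatorname{supp}ds\setminus N$ has two parts: $E_0$, where $s_1$ rises along $\gamma$, and $E_1$, where it falls. Take $V=R_i^+$, $V_0=R_i$ and any $V_1\subset V\setminus V_0$. This gives the equation in (1.), with $\eta_i=ds_1$ on the rising part and zero elsewhere.

*Its tail.* Choose a ball $U_i'$ with closure in $T_i$. Choose an arc $\ell$ from $\partial V$ to $\partial U_i$ that meets $U_i'$ in a diameter $\gamma'$. Put $U'_l=A_i$, and $U_h'=U_h$ for the remaining $h$.

Take a closed box $R'\supset\bar N$ in $\prod_{h\ne i}U_h'$. For $h\in S'=S\setminus\{i\}$, arrange that the interior of $R_h'$ contains $\bar R_h^+$ and a ball $D_h\subset T_h$. Arrange also that $R'_h$ misses the closure of another ball $T_h'\subset T_h$. Choose $X_h'$ supported in $R_h'$ with $\exp(X_h')\bar R_h^+\subset D_h$.

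Apply the induction hypothesis to $(U',i,S',\gamma',R',T')$, using the fields $X_h'$. It gives forms $\eta_h'$ near $\gamma'$. The maps $G_v=\prod_{h\in S'}\exp\big((\int^v\eta_h')X_h'\big)$ define a tail along $\ell$ with the required range.

*Disjointness.* Inside $U'$, this tail lies in $R'\times\gamma'$, so it avoids the new bodies and tails. Everything in $\bar U'$ has $x_i\notin\bar V$, so it avoids $R\times\gamma$ and the principal site. No new gate has type $i$. Objects and ranges from different slabs are separated by $x_l$. Listing the principal gates last gives (3.). ∎

When $S=[c]\setminus\{l\}$, we call this layout a *valve of type $l$*.

Suppose its tails are prolonged to disjoint circuits, avoiding the other bodies, with small $\kappa>0$. A circuit then meets other sites only where the filling of Lemma 2 equals the wall structure. All its gates can therefore be filled simultaneously.

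We *switch on* the valve by the following homotopy. Start with all parameters and fields zero. For each nonprincipal gate in order, raise $a_1$, then $a_2$, then its field. Next raise $a_1$ and then $a_2$ for the principal gates. Finally raise the principal fields together, with a common factor. By Lemma 3(3), each tail is in place before it is used. *Switching off* is the reverse homotopy.

### B.3 Construction of the Plug

Take $4c$ labels $w=(g,j)$, with *group* $g\in\{0,1,2,*\}$ and type $j\in[c]$, and one further label $o$. We declare that:

- group $1$ serves group $0$ and the label $o$;
- group $2$ serves group $1$;
- group $0$ serves group $2$;
- group $*$ serves group $0$.

No two labels serve each other.

**Placing the valves.** All balls below lie in the open unit balls. In each $\mathbb R^{p_i}$, choose balls $T_i^w$ with disjoint closures, one for each label.

For $w=(g,j)$, put $U_j^w=T_j^w$. For $i\ne j$, choose a closed ball $R_i^w$ that misses $\bar T_i^w$ and contains in its interior the balls $\bar T_i^{w'}$ of the labels that $w$ serves. Choose $U_i^w\supset R_i^w\cup\bar T_i^w$ with closure missing all remaining $\bar T_i^{w'}$. Lemma 3 gives a valve of type $j$ in $U^w$, with diameter $\gamma^w$.

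These boxes are disjoint. Indeed, if $w$ does not serve a different label $w'=(g',j')$, the coordinate $x_{j'}$ separates them.

**Closing the circuits.** Consider a tail of type $k$ in a valve $w$ outside group $*$. Choose an embedded loop in the unit ball of $\mathbb R^{p_k}$, outside $\bar U_k^w$. It should run positively through the diameters of the one or two type-$k$ valves serving $w$, and otherwise avoid all $\bar T_k^{w'}$. Join the end of the tail to this loop by an arc avoiding those balls. Prolong the tail over the arc and the loop with $G_v=G$.

For group $*$, instead prolong each tail out of the unit ball, avoiding all $\bar T_k^{w'}$.

A prolongation has $x_i\in T_i^w$ for $i\ne k$. It therefore enters a valve only along the set $R\times\gamma$ of a valve serving $w$. Prolongations of the same type have disjoint ranges. Suppose prolongations of types $k\ne l$, from $w$ and $w'$, had a common point. It would satisfy $x_k\in T_k^{w'}$ and $x_l\in T_l^w$, so $w$ and $w'$ would serve each other. Thus all prolongations are disjoint.

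For a gate outside group $*$, let $\Omega$ be a thin neighborhood of the union of $\bar V$, the arcs and the loop. It contains an embedded loop through $V$ homotopic to the chosen one.

**Choosing the fields.** By Lemma 1, one grid field $\xi^\delta=\sum_i\xi_i^\delta$ has a trap for $\big(G(Z),G(N\setminus\operatorname{supp}ds)\big)$ for every gate. By enlarging $Z$, we may assume that each trap takes the value one.

Give each valve the principal fields $X_i=\varepsilon\chi_i\xi_i^\delta$. Here $\chi_i$ is supported in the balls $T_i^{w'}$ of the valves it serves, and equals one near the projections of their ranges. We use the same $\chi_i$ for groups $1$ and $*$.

The prolonged tails outside group $*$ are now circuits, with $\xi=G^*(\chi\xi^\delta)$. Choose $2\varepsilon$ below all their thresholds $\kappa_0$. This is possible because those thresholds do not depend on the principal fields.

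**Definition 5 (Plug).** The structure $\mathcal P$ is obtained by filling all gates of groups $0,1,2$ with $a_1=a_2=1$ and the fields above. Group $*$ is switched off.

Condition (2) holds, because each filled gate is served by a valve that is on.

### B.4 Properties of the Plug

**Definition 6 (Socket).** A *socket* of a t-structure $\sigma$ is a standard open box $T=\prod T_i$ with the following data for each $k$:

- a connected orientable $p_k$-manifold $\Omega_k\supset\bar T_k$;
- an extension of the inclusion of $T$ to a t-embedding of $\prod_{i\ne k}T_i\times\Omega_k$, any two of these images meeting only in $T$;
- closed forms $\eta_{ik}$ on $\Omega_k$, vanishing on $T_k$, with period one on a common embedded loop outside $\bar T_k$.

For any compactly supported fields $\xi_i$ on $T_i$, there must be a homotopy $\sigma^\kappa$, for small $\kappa\geq 0$, with $\sigma^0=\sigma$. On the $k$-th image it must be given by $dx_k=0$, $dx_i=\kappa\xi_i\eta_{ik}$.

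**Lemma 4 (Basic Properties).** *The plug has a socket, and one of its foliations has a compact leaf in $B$. It is formally homotopic to the standard structure relative to a neighborhood of $\partial B$.*

*Proof.* Take $T=\prod T_i^o$. Let $\Omega_k$ be the complement of the other balls $\bar T_k^w$, together with a thin neighborhood of $\gamma^{(1,k)}$. These regions avoid all bodies and circuits. Adding $\kappa\xi_i$ to the principal fields of group $1$ changes nothing on the circuits it serves, and gives $\sigma^\kappa$.

In (4), each component of $\{\tilde f=\frac12,\ y=0\}$ is a compact leaf.

For the last claim, the normal bundle of $\mathcal F_k$ in (4) is trivialized by $(dy,\omega)$. Deform the $k$-th component of $A$ to $(dy,\omega+\varphi\,d\theta)$, in every circuit. Lower $\varepsilon$ to zero, and then switch off all valves.

Only the first implication in (2) is violated. Formula (4) still defines a foliation: $\omega(W)>0$ where $\varphi<1$, and $\omega=d\tilde f$ is nonzero on the $y$-slices where $\varphi=1$. Moreover, $(\omega+\varphi\,d\theta)(W)>0$ throughout, so $A$ remains an isomorphism. At the end $\varphi=0$, and all data are standard. ∎

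**Lemma 5 (Creating a Plug).** *If $\sigma$ has a socket $T$, and $e:B\to T$ is a product embedding, then $\sigma$ is homotopic to $\sigma\#_e\mathcal P$. If the socket belongs to a plug, the homotopy is supported in that plug.*

*Proof.* Place the layout of Section B.3 in $e(B)$, with all valves off. The tails of group $*$ leave $e(B)$. Prolong those of type $k$ to the loop in $\Omega_k$.

Prolongations of the same type have disjoint ranges. Those of different types leave $e(B)$ in different coordinates. Take the $\xi_i$ from a sufficiently fine grid field, cut off inside $T$. The prolongations are then disjoint circuits.

Raise $\kappa$ slightly and switch on group $*$. Now switch on groups $0$, $2$ and $1$, in this order. Each is served by the group switched on just before it. Group $0$ is now also served by group $1$, so we may switch off group $*$ and return $\kappa$ to zero. The result is $\sigma\#_e\mathcal P$. For the socket of a plug, all arcs and loops can be chosen inside that plug. ∎

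**Lemma 6 (Supplying Plugs).** *Let $\sigma_\tau$ be a family of t-structures over a cube, containing a plug. Let $e_\tau$ be t-embeddings of the standard $B$, disjoint from the plug. Suppose a smooth family of paths joins the socket box to $e_\tau(0)$. Then $\sigma_\tau$ is homotopic to $\sigma_\tau\#_{e_\tau}\mathcal P$, with support arbitrarily near the plug, the path and $e_\tau(B)$.*

*Proof.* Fix a Riemannian metric. Near any point $x$, project along each $\mathcal F_k$ onto $\exp_x(T_x\mathcal L_k)$. This gives a t-chart depending smoothly on $x$ and $\tau$.

By rescaling, deform $e_\tau$ to a small embedding that is linear in this chart. Transport it along the path, using frames of the $T\mathcal L_k$, until it lies in the socket box. Since the cube is contractible, we can then make it independent of $\tau$ in the coordinates of that box. Apply Lemma 5 there, and move the new plug back along this family of t-embeddings. ∎

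**Lemma 7 (Filling a Gate with a Plug).** *Consider a gate in the standard $\mathbb R^n$. Let $P$ be an open box containing $\bar N\cup\operatorname{supp}s$. Let $V^+$ be a connected open set containing $\bar V$ and a disjoint closed ball $V_2$. Put*
$$\mathcal K=(\bar N\times\bar V^+)\cup\big(\bar P\times(V_1\cup V_2)\big).$$
*There are t-structures $\mathcal T(X)$, smooth in $X$, equal to the wall structure off $\mathcal K$. The structure $\mathcal T(0)$ is homotopic, with support in $\mathcal K$, to the standard structure with a plug in $P\times V_2$.*

*Proof.* Embed a plug in $P\times V_2$ by a product map, so that $\prod_{i\ne k}T_i^o$ contains $\bar N$. Join $V$ to the loop in $\Omega_k$ by an arc in $V^+\cap\Omega_k$. A fine grid field makes this a circuit. Raise $\kappa$, then $a_1$, then $a_2$, and apply Lemma 2. ∎

## C Theoretical Analysis For the h-Principle

### C.1 General Strategy of the Proof

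The Gromov–Phillips theorem solves the problem outside a ball, but it changes the structure along the boundary sphere. We must follow that change inside the ball.

1. *Clearing one cell.* A gate pushes the nonstandard part of a structure out of a prism.
2. *Thickening a collar.* Repeating this makes the structure agree with a reference structure on a collar of fixed width.
3. *Following the boundary.* A collar of fixed width lets us follow the boundary homotopy for a fixed time by an isotopy.

### C.2 Geometric Lemmas for t-Manifolds

Fix $k$ and write $v=(y,z)\in\mathbb R^{p_k-1}\times\mathbb R$. Let $O=O'\times O''$, with $O'$ an open cube in $x'$-space and $O''$ an open round ball in $y$-space. Let $\tau$ range over a cube.

A *staircase* $H$ assigns a continuous function $H_q(y,\tau)$ to each open cell $q$ of a cubical grid in $x'$-space. We require $H_{q'}\le H_q$ whenever $q'$ is a face of $q$. The set
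$$\mathcal R(H)=\{(x',y,z,\tau):z<H_q(y,\tau)\text{ for the cell }q\ni x'\}$$
is then open. A family of t-structures on $O\times\mathbb R$ *lies under $H$* if it is standard outside a closed set $K\subset\mathcal R(H)$.

**Lemma 8 (Clearing One Cell).** *Suppose $\sigma_\tau$ lies under $H$, with $K$ containing a plug. Let $H'\le H$ be a staircase that differs from $H$ only at one cell $q$, whose closed star lies in $O'$. Suppose $H'_q=H_q$ for $y$ outside a closed ball $D_0\subset O''$. Then a compactly supported homotopy, lying under $H$, leads to a family that lies under $H'$ and contains a plug there.*

*Proof.* Choose an open ball $D\supset D_0$ with closure in $O''$. Over $y\in\bar D$, the set $K$ misses the compact set
$$\big(\partial q\times\{H_q'\le z\le H_q\}\big)\cup\big(\bar q\times\{z=H_q\}\big).$$
Choose $\delta$, smaller than the mesh, such that $K$ also misses all points within $\delta$ of this set in both $x'$ and $z$.

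*The fiber data.* Choose smooth functions $h^\pm(y,\tau)$ with
$$H_q'-\delta<h^-<H_q'-\delta/2,\qquad H_q-\delta/2<h^+<H_q.$$
Put $V^+=\{y\in D,\ h^-<z<h^+\}$. Replacing $z$ by $(z-h^-)/(h^+-h^-)$ is a product change of coordinates. It makes $V^+$ independent of $\tau$.

The points of $K$ with $x'\in\bar q$ and $z\ge H_q'$ project to a compact subset of $V^+$. Choose a downward vertical field $X$, compactly supported in $V^+$, whose time-one map takes this subset below $H_q'$ for every $\tau$. In $V^+$, choose a ball $V_0\supset\operatorname{supp}X$ and two further disjoint balls $V_1,V_2$ over $D\setminus D_0$. Choose $V\supset V_0\cup V_1$ with $\bar V\subset V^+\setminus V_2$.

*The base data.* Let $q^\delta$ be the product of $q$ with a normal cube of diameter less than $\delta$. Take $s\in C_c^\infty(q^\delta,[0,1])$ equal to one near $\{x'\in q:\operatorname{dist}(x',\partial q)\ge\delta\}$. For small $\delta'$, every point of $\operatorname{supp}ds$ within $2\delta'$ of $q$ is at distance less than $\delta$ from $\partial q$.

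Inside a small neighborhood of $\operatorname{supp}s$, define
$$N=\{\delta'<\operatorname{dist}(x',q)<2\delta',\ \operatorname{dist}(x',\partial q)<\delta\}.$$
Let $E_1$ be the part of $\operatorname{supp}ds$ at distance at most $\delta'$ from $q$, and $E_0$ the part at distance at least $2\delta'$. Some of these sets may be empty. This defines a gate. Choose a box $P\supset\bar N\cup\operatorname{supp}s$ with closure in $q^\delta$.

With $\mathcal K$ as in Lemma 7, these choices give two facts.

- The set $\mathcal K'=\mathcal K\cup(E_1\times\bar V^+)$ misses $K$, by the choice of $\delta$.
- The set $\mathcal K\cup(E_0\times V_0)$ lies in $\mathcal R(H')$. Indeed, $\bar N\cup E_0$ lies in cells having $q$ as a proper face, and $H_q'=H_q$ over $V_1\cup V_2$.

*The homotopy.* Supply the plug needed in Lemma 7 by Lemma 6. Use paths that go vertically down, across, and vertically up, so that they stay in $\mathcal R(H)$. Deform to $\mathcal T(0)$ on $\mathcal K$.

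Now put $\Psi^\mu(x',v)=(x',\exp(\mu s(x')X)v)$ for $0\le\mu\le1$. This map preserves $\mathcal K'$. Off $\mathcal K'$, it carries the standard structure to $\mathcal T(\mu X)$. We may therefore define
$$\sigma^\mu=\Psi^\mu_*\sigma\ \text{ off }\mathcal K',\qquad \sigma^\mu=\mathcal T(\mu X)\ \text{ off }\Psi^\mu(K).$$
This structure is standard outside $\Psi^\mu(K)\cup\mathcal K\cup(E_0\times V_0)$. Since $\Psi^\mu$ moves points down, it lies under $H$. Our choices of $s$ and $X$ give $\Psi^1(K)\subset\mathcal R(H')$. The original plug is carried along by $\Psi^1$. ∎

Let $\mathcal D$ be a closed ball in $\mathcal M$, with boundary $\Sigma$. Take a collar $\Sigma\times(-2,2)$ with height $\zeta$, meeting $\mathcal D$ in $\{\zeta\le0\}$.

**Lemma 9 (Thickening a Collar).** *Let $\rho_\tau$, $\tau\in I^r$, be t-structures on the collar. Let $\sigma_\tau$ be t-structures near $\mathcal D$ that agree with $\rho_\tau$ near $\Sigma$ and contain a fixed plug outside the collar. Then $\sigma_\tau$ is homotopic, relative to a neighborhood of $\Sigma$, to a family that agrees with $\rho_\tau$ on $\Sigma\times[-1,0]$ and contains the same plug.*

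*Proof.* Extend $\sigma_\tau$ by $\rho_\tau$ over $\{\zeta\ge0\}$.

*Step 1: Localization.* Near any point and parameter value, $\rho_\tau$ has a t-chart with a real coordinate $z$ such that $\partial_z\zeta>0$. In a smaller chart, all hypersurfaces $C^1$-close to that level of $\zeta$ are graphs in the $z$-direction. Reparametrize the $z$-interval as $\mathbb R$.

By compactness and partitions of unity, there are functions
$$0=\phi_0\ge\phi_1\ge\dots\ge\phi_L=-1$$
on $\Sigma\times I^r$ with the following property. For each $a$, the hypersurfaces $\{\zeta=\phi_a\}$ and $\{\zeta=\phi_{a+1}\}$ differ only in one such chart, defined for $\tau$ in a subcube $J$. They are graphs $z=h_0$ and $z=h_1\le h_0$ over a neighborhood of $\bar O$. They agree outside a compact subset of $O\times J^\circ$, where $J^\circ$ is the interior of $J$ relative to $I^r$.

Use Lemma 6 over all of $I^r$ to create $L$ spare plugs, near distinct points of $\mathcal D$ outside the collar. We show inductively that $\sigma_\tau$ can be made equal to $\rho_\tau$ near $\{\zeta\ge\phi_a\}$.

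*Step 2: The induction step.* For $\tau\in J$, use a fresh spare to supply a plug in the chart, below the graph of $h_0$. Choose paths that stay below $\{\zeta=\phi_a\}$ and avoid the other plugs.

Over $\bar O$, the nonstandard set and this plug lie in $\{z\le h_0-3\delta\}$ for some $\delta>0$. Take a fine grid on whose cells $h_0$ and $h_1$ vary by less than $\delta$ in $x'$. Put
$$H_q^i(y,\tau)=\max_{x'\in\bar q}h_i(x',y,\tau)-2\delta,\qquad i=0,1.$$
The family lies under $H^0$, and $\mathcal R(H^i)\subset\{z<h_i-\delta\}$. Change $H^0$ to $H^1$ one cell at a time, in order of increasing dimension. Every intermediate assignment is a staircase, so Lemma 8 applies. At the end, $\sigma_\tau=\rho_\tau$ near $\{\zeta\ge\phi_{a+1}\}$.

Every stage of this homotopy agrees with $\rho_\tau$ near $\{\zeta\ge\phi_a\}$. We can therefore cut it off in $\tau$ where $\phi_a(\cdot,\tau)=\phi_{a+1}(\cdot,\tau)$. The original plug and the unused spares are unaffected. ∎

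### C.3 Final Proof of Theorem 1

**Step 1: Normalization.** Pulling back by a family of diffeomorphisms, we may assume that the plug is fixed. Choose a ball $\mathcal D$ around it and a collar of $\Sigma=\partial\mathcal D$ disjoint from it. Choose them so that all $\sigma_\tau$ are genuine on both.

**Step 2: The exterior.** Let $E$ be a neighborhood of the zero section in $\bigoplus_k\nu_k$. The Haefliger structures give foliations $\mathcal G_{k,\tau}$ of $E$ whose intersection $\mathcal G_\tau$ has codimension $n$. A pair $(g,A)$ as in Section A.1 pulls them back to a formal t-structure, which is genuine where the pair is holonomic. The zero section, with the given $A_\tau$, represents $\sigma_\tau$.

Apply the Gromov–Phillips theorem on the union of $\mathcal M\setminus\mathcal D$ and the collar. It gives a homotopy $(g_\tau^\lambda,A_\tau^\lambda)$ to holonomic pairs, stationary for $\tau$ near $\partial I^r$.

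On the collar, this homotopy is holonomic at both ends. Apply the theorem there with parameters $(\tau,\lambda)$, and interpolate by a cutoff in $\zeta$. After shrinking the collar, the homotopy is holonomic on it for all $\lambda$. Let $\rho_\tau^\lambda$ be the induced t-structures on the collar.

**Step 3: The interior.** For $\lambda'$ near $\lambda$, project $g_\tau^{\lambda'}$ onto $g_\tau^\lambda$ along the local leaves of $\mathcal G_\tau$. Near $\Sigma$, this gives embeddings $\Phi_\tau^{\lambda'}$ close to the inclusion, with
$$(\Phi_\tau^{\lambda'})^*\rho_\tau^\lambda=\rho_\tau^{\lambda'}.$$
By compactness, there is $\lambda_0>0$, independent of $\lambda$, such that for $|\lambda'-\lambda|\le\lambda_0$ these embeddings extend to an isotopy supported in $\Sigma\times(-1,1)$.

Suppose we have genuine structures on $\mathcal D$ that contain the plug and equal $\rho_\tau^\lambda$ near $\Sigma$. Pause the exterior homotopy and apply Lemma 9. Extend the result by $\rho^\lambda_\tau$ over the collar and pull it back by $\Phi_\tau^{\lambda'}$. This follows the exterior homotopy for time $\lambda_0$. Finitely many repetitions reach $\lambda=1$.

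**Step 4: Gluing.** The two homotopies agree and are genuine near $\Sigma$. They glue to a formal homotopy from $\sigma_\tau$ to a genuine family. For $\tau$ near $\partial I^r$, every stage is genuine. Cutting off the homotopy there makes it relative to $\partial I^r$. ∎

### C.4 Final Proof of Theorem 2

Given a formal structure, make it genuine near a point by applying the Gromov–Phillips theorem on a small ball. Insert a plug there. By Lemma 4, this preserves the formal class. The proof of Theorem 1 with $r=0$ gives a genuine structure that still contains the plug.

For uniqueness, first note that on a connected manifold the homotopy class of $\sigma\#_e\mathcal P$ does not depend on $e$. Indeed, shrink two embeddings $e,e'$ until they are disjoint. By Lemma 6, both resulting structures are homotopic to $\sigma\#_e\mathcal P\#_{e'}\mathcal P$.

Now suppose $\sigma_0\#\mathcal P$ and $\sigma_1\#\mathcal P$ are formally homotopic. By Lemma 4, so are $\sigma_0$ and $\sigma_1$. Make that formal homotopy genuine near a point, relative to its ends, and insert a plug along it. Theorem 1 with $r=1$ gives the required homotopy. The converse is immediate. ∎

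## D Theoretical Analysis For Product t-Manifolds

### D.1 Proof of Theorem 3

**Simply connected factors.** Let $\sigma^\lambda$ be a homotopy of t-structures. Every parameter value has a neighborhood $J$ such that $\mathcal F_k^{\lambda'}$ is complementary to $\mathcal L_k^\lambda$ for all $\lambda,\lambda'\in J$ and all $k$.

Suppose $\sigma^\lambda$ is isomorphic to the product for one $\lambda\in J$. Then $\mathcal L_k^\lambda$ consists of the compact fibers of a bundle over the simply connected manifold $\prod_{j\ne k}\mathcal M_j$. The foliation $\mathcal F_k^{\lambda'}$ is a complete flat connection on this bundle, with trivial holonomy. Its leaves are thus the fibers of a submersion $\pi_k:\mathcal M\to\mathcal M_k$.

The map $(\pi_1,\dots,\pi_c)$ is a local diffeomorphism between closed simply connected manifolds, hence a diffeomorphism. So $\sigma^{\lambda'}$ is also isomorphic to the product. Connectedness of the parameter interval proves the first claim.

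In a product, each leaf of $\mathcal F_k$ meets a leaf of $\mathcal L_k$ transversally in one point. It is therefore nonzero in homology modulo two and cannot lie in a ball. The second claim now follows from Lemma 4.

**Factors with $b_1>0$.** On each $\mathcal M_k$, choose a closed form $\eta_k$ with period one on an embedded loop. Arrange that it vanishes on a ball $T_k$ whose closure misses the loop. For fields $\xi_i$ supported in $T_i$, the equations
$$dx_i=\kappa\,\xi_i\sum_{k\ne i}\eta_k$$
define foliations $\mathcal F_i$. They form a t-structure for small $\kappa$. This is a socket with $\Omega_k=\mathcal M_k$, and Lemma 5 applies. ∎

### D.2 Proof of Proposition 4

For a locally product metric, the distributions $T\mathcal L_k$ are parallel and orthogonal. De Rham's theorem states that a complete simply connected manifold splits along such distributions [4]. The universal cover is therefore a product $\prod_k\widetilde{\mathcal M}_k$.

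An embedding $\iota=(\iota_k)$ in $\mathbb K_c^d$ induces such a metric. On the cover, $\iota_k$ factors through $\widetilde{\mathcal M}_k$, so $\iota(\mathcal M)=\prod_k\iota_k(\widetilde{\mathcal M}_k)$. A leaf of $\mathcal L_k$ is a component of a fiber of the constant-rank map $(\iota_j)_{j\ne k}$, and hence is compact. The map $\iota_k$ embeds it onto $\iota_k(\widetilde{\mathcal M}_k)$. Thus $\mathcal M$ is a product of closed manifolds. ∎
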